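# Learning Max-Sum Classifiers with a Trivial Equivalent from a Constant Fraction of the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-sum classifier is usually trained on examples in which every object is labeled. We study the case when each label is shown only with a known probability $p$, independently of everything else. Suppose that the hidden labelings are optimal for some max-sum classifier whose problems have a trivial equivalent, that is, a tight linear programming relaxation. We prove that for every fixed $p>0$ such a classifier can be learned to error $\varepsilon$ in time polynomial in $1/\varepsilon$ and in the bit size of the features of one example. No margin is assumed, and the neighborhood structure and the input distribution are arbitrary. The result covers acyclic and supermodular classifiers. It extends to tight relaxations of any fixed order, to dependency trees and to perfect matchings.

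Two lower bounds for statistical query algorithms delimit the result. For general max-sum classifiers on $n$ objects, $\omega(\log^2 n)$ missing labels per example force superpolynomial complexity, even if inference is free. For supermodular classifiers with input-dependent pair qualities, the same happens when $p=o(1/\log^3 n)$.

**Keywords:** max-sum classifier, missing labels, linear programming relaxation, population recovery, statistical queries

## 1. Introduction

Consider a set $\mathcal T$ of $n$ objects, a set $\mathcal E$ of neighboring pairs and a finite set $\mathcal Y$ of labels. A *pattern* assigns labels to a nonempty set of objects, called its scope. It *occurs* in a labeling $\mathbf y\in\mathcal Y^{\mathcal T}$ if $\mathbf y$ extends it. Patterns on single objects are *nodes*, and patterns on neighboring pairs are *edges*. We write $N$ for the number of nodes and edges.

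An input $\mathbf x$ supplies each node or edge $e$ with a feature vector $\Psi_e(\mathbf x)\in\mathbb Z^d$, whose entries are at most $2^L$ in absolute value. Parameters $\mathbf w\in\mathbb R^d$ give $e$ the quality $\theta_e=\langle\mathbf w,\Psi_e(\mathbf x)\rangle$. The *max-sum classifier* responds with an element of

$$\operatorname{Opt}(\mathbf x;\mathbf w)=\operatorname*{argmax}_{\mathbf y\in\mathcal Y^{\mathcal T}}F(\mathbf x,\mathbf y;\mathbf w),\qquad F(\mathbf x,\mathbf y;\mathbf w)=\sum_{e\text{ occurs in }\mathbf y}\theta_e. \tag{1}$$

Franc and Savchynskyy (2008) identified a large class of such classifiers, those with a *strictly trivial equivalent*, whose learning reduces to a polynomial number of linear inequalities on any neighborhood structure. To write the inequalities down one must know all labels of each training example. Complete annotation is expensive, and it is natural to ask whether efficient learning depends on it.

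In this article the learner receives $\mathbf x$ and an *incomplete annotation* $\tilde{\mathbf y}$. Each label of $\mathbf y$ is shown independently with a known rational probability $p>0$, and is otherwise marked as missing. A complete example then has probability $p^n$, and in a dense graph even the complete neighborhood of one object is practically never seen.

### 1.1 Existing Approaches to Learning from Incomplete Annotations

One approach treats the missing labels as latent variables and optimizes over them (Yu and Joachims, 2009; Lou and Hamprecht, 2012). The objectives are not convex, and the algorithms find local solutions.

The work closest to ours is that of Franc and Yermakov (2021) and Franc et al. (2022), who derived convex losses for max-sum classifiers with missing labels. Such losses can be minimized by first-order methods. The resulting bounds depend polynomially on the norm of the parameters, or equivalently on the inverse margin. This quantity can be exponential in the size of the problem, already for a single threshold function of binary inputs.

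With complete annotations a small margin is harmless, because linear programming handles exact inequalities in polynomial time. Incomplete annotations provide only statistical estimates of the features of $\mathbf y$, whose error can exceed the margin by an exponential factor. For one binary output with random label noise, a similar obstacle was overcome by Blum et al. (1998); see also Dunagan and Vempala (2004). Their methods rescale individual examples, using the fact that the feature difference of the two outputs is known. For a structured output the relevant difference depends on the missing labels.

Two ideas from elsewhere are central to our solution. In *lossy population recovery* (Dvir et al., 2012) one estimates the probability of a given string from samples with erased coordinates. Moitra and Saks (2013) used complex analysis to solve this in polynomial time at every fixed erasure rate; see also Polyanskiy et al. (2017). Lee and Valiant (2016) minimized star-convex functions by an ellipsoid method that takes its cuts from a blurred logarithm of the objective.

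### 1.2 Contributions

- We prove that max-sum classifiers with a trivial equivalent can be learned from incomplete annotations in polynomial time, for every fixed $p>0$ and without a margin (Theorem 1). To our knowledge, this was not known even for supermodular classifiers with two labels. The trivial equivalent need not be strict, and optimal labelings need not be unique. The class therefore includes constraint satisfaction problems such as Sudoku, and the learner never has to solve one.

- We extend the theorem to tight relaxations described by patterns of bounded scope, equations and efficiently separable covering inequalities (Theorem 2). The main tool is an extension of lossy population recovery from a single string to any system of constraints of bounded scope (Lemma 2).

- We show that, for statistical query algorithms, the trivial equivalent cannot be replaced by access to a max-sum solver (Theorem 3). We also show that such algorithms cannot depend polynomially on $1/p$, even for supermodular classifiers, when pair qualities may depend on the input (Theorem 4).

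Our results concern complexity. The polynomials have high degree, and we report no experiments.

### 1.3 Structure of the Article

Section 2 recalls trivial equivalents. Sections 3 and 4 develop an estimator and a cutting plane algorithm, which Section 5 combines into the learning theorems. Section 6 gives the lower bounds, and Section 7 concludes. Two longer proofs are in the appendices.

## 2. Max-Sum Problems with a Trivial Equivalent

The facts in this section go back to Schlesinger (1976) and are surveyed by Werner (2007).

A *relaxed labeling* $\boldsymbol\beta$ puts nonnegative weights on nodes and edges. The node weights of each object sum to one, and the edge weights of each pair have these node weights as their marginals. Relaxed labelings form a polytope $\Lambda\subseteq[0,1]^N$. The indicator vector $\boldsymbol\beta^{\mathbf y}$ of the nodes and edges occurring in a labeling $\mathbf y$ is a vertex of $\Lambda$. The linear programming (LP) relaxation of (1) has the value

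$$U(\mathbf x;\mathbf w)=\max_{\boldsymbol\beta\in\Lambda}\langle\boldsymbol\theta,\boldsymbol\beta\rangle. \tag{2}$$

Two problems are *equivalent* if they give the same quality to every labeling. The *height* of a problem is the sum, over objects and neighboring pairs, of the largest quality found there. By LP duality, the least height of an equivalent problem is $U(\mathbf x;\mathbf w)$, and a problem attaining it can be computed in polynomial time.

In that problem, let the *slack* $s_e\ge0$ be the amount by which the quality of $e$ falls short of the largest quality with the same scope. Every labeling $\mathbf y$ satisfies

$$U(\mathbf x;\mathbf w)-F(\mathbf x,\mathbf y;\mathbf w)=\sum_{e\text{ occurs in }\mathbf y}s_e. \tag{3}$$

This identity holds for all $\mathbf w$, and the slacks are computed without knowing $\mathbf y$.

A problem *has a trivial equivalent* if (3) vanishes for some labeling, that is, if the relaxation is tight. This holds for acyclic problems and for supermodular problems (Schlesinger and Flach, 2000). It also holds for every satisfiable system of unary and binary constraints, when allowed patterns have quality $0$ and the others have quality $-1$. A *strictly* trivial equivalent has, in addition, a unique best pattern on each scope. In that case (2) has a unique solution, and this solution is the optimal labeling.

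## 3. Testing Constraints on an Incomplete Annotation

Let $\mathcal F$ be a list of forbidden patterns with scopes of size at most $r$. We want to estimate whether $\mathbf y$ avoids all of them. Call the scope of a forbidden pattern occurring in $\mathbf y$ a *violation*. For $R\subseteq\mathcal T$ define the polynomial

$$G_R(\zeta)=\sum_{\substack{S\subseteq R\\ S\text{ contains no violation}}}\zeta^{|S|}(1-\zeta)^{|R|-|S|},\qquad G=G_{\mathcal T}.$$

For $q\in[0,1]$, the value $G(q)$ is the probability that no violation is seen when labels are shown at rate $q$. We can observe this event for $q\le p$, and we want $G(1)$. Extrapolation is possible because of a bound that does not depend on $n$.

**Lemma 1** *If $q\in[0,1]$ and the complex number $\zeta$ satisfies $|\zeta-1|\le1/(2r)$, then $|G(q\zeta)|\le1$.*

**Proof** We first show that $|G_R(\zeta)|\le1$ for an arbitrary family of violations of size at most $r$, by induction on $|R|$. We allow an empty violation, which gives $G_R=0$. If $R$ contains no violation, then $G_R=1$.

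Otherwise take a violation $\{t_1,\dots,t_m\}\subseteq R$, and group the sets $S$ by the first $t_i$ that they omit. This gives

$$G_R(\zeta)=\sum_{i=1}^m\zeta^{i-1}(1-\zeta)\,G^{(i)}(\zeta).$$

Here $G^{(i)}$ is a polynomial of the same kind on $R\setminus\{t_1,\dots,t_i\}$. Its family is obtained by discarding the violations that contain $t_i$ and deleting $t_1,\dots,t_{i-1}$ from the others. With $\delta=1/(2r)$, induction yields

$$|G_R(\zeta)|\le\sum_{i=1}^r\delta(1+\delta)^{i-1}=(1+\delta)^r-1<1.$$

Now let $R$ contain each object independently with probability $q$. Sampling at rate $q$ and then at rate $\zeta$ is the same as sampling at rate $q\zeta$. Hence $G(q\zeta)=\mathbb E\,G_R(\zeta)$ for $\zeta\in[0,1]$. Both sides are polynomials, so the identity holds for all complex $\zeta$. ■

For $r=1$, the next lemma is the result of Moitra and Saks (2013), with a weaker exponent.

**Lemma 2** *Let $C=5p^{-33r}$ and $0<\tau\le1/16$. From $\mathcal F$ and $\tilde{\mathbf y}$ one can compute a random number $X$ such that, for every $\mathbf y$,*

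$$|X|\le\tau^{-C},\qquad\bigl|\mathbb E X-[\![\mathbf y\text{ avoids }\mathcal F]\!]\bigr|\le\tau.$$

*The time is polynomial in $\tau^{-C}$ and the input size.*

**Proof** Put $\alpha=1/(20r)$, $C_0=0$ and $C_{i+1}=5C_i+3$, so that $C_i\le5^i$. We prove the following claim by induction on $i$. For all $q\in[0,1]$ with $q(1-\alpha)^i\le p$ and all $\tau\le1/16$, there are at most $\tau^{-C_i}$ rates $q_j\in[0,p]$ and coefficients $c_j$, independent of $\mathcal F$ and $\mathbf y$, such that

$$\sum_j|c_j|\le\tau^{-C_i},\qquad\Bigl|G(q)-\sum_jc_jG(q_j)\Bigr|\le\tau. \tag{4}$$

For $i=0$ take the single rate $q$.

For the step from $i$ to $i+1$, let $k=\lceil\log_4(1/\tau)\rceil$. Interpolate $\zeta\mapsto G(q\zeta)$ at the points $\zeta_j=1-\alpha(1+j/k)$, $0\le j\le k$, and let $l_j$ be the Lagrange coefficients for evaluation at $1$. Hermite's remainder formula on the circle $|\zeta-1|=10\alpha$, together with Lemma 1, gives

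$$\Bigl|G(q)-\sum_jl_jG(q\zeta_j)\Bigr|=\frac1{2\pi}\Bigl|\oint\frac{G(q\zeta)}{\zeta-1}\prod_j\frac{1-\zeta_j}{\zeta-\zeta_j}\,d\zeta\Bigr|\le\Bigl(\frac{2\alpha}{8\alpha}\Bigr)^{k+1}\le\frac\tau4.$$

The coefficients satisfy

$$\sum_j|l_j|\le\sum_j\frac{(2\alpha)^k}{(\alpha/k)^k\,j!\,(k-j)!}=\frac{(4k)^k}{k!}\le16^k\le\tau^{-3},$$

and also $k+1\le\tau^{-3}$. Since $q\zeta_j\le q(1-\alpha)$, we can expand each $G(q\zeta_j)$ by the induction hypothesis with accuracy $\tau^5$. This adds an error of at most $\tau^2$ and proves the claim for $i+1$.

For $i=\lceil20r\ln(1/p)\rceil$ we may take $q=1$, and $C_i\le C$. For each $j$, keep each shown label with probability $q_j/p$. Let $X_j$ indicate that no forbidden pattern is seen among the labels kept. Then $\mathbb EX_j=G(q_j)$, and $X=\sum_jc_jX_j$ has the required properties. ■

## 4. A Cutting Plane Algorithm

Let $\omega$ be a random variable with finitely many values, which will later be a complete example. For each value, let $A_\omega$ be a finite subset of the unit ball of $\mathbb R^d$ that contains $\mathbf0$. We may assume $d\ge2$. Define

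$$\ell_\omega(\mathbf w)=\max_{\mathbf a\in A_\omega}\langle\mathbf a,\mathbf w\rangle,\qquad Z(\mathbf w)=\mathbb E\exp(-\ell_\omega(\mathbf w)).$$

The next lemma shows that rough values of $Z$ suffice to resolve exponentially small differences in quality.

**Lemma 3** *Suppose that $\|\mathbf w^\circ\|\le1/2$ and $\ell_\omega(\mathbf w^\circ)=0$ for all $\omega$. Given $\varepsilon,\kappa\in(0,1/2)$, Algorithm 1 below returns $\hat{\mathbf w}$ such that, with probability at least $1-\varepsilon$ over its run and an independent $\omega$,*

$$\langle\mathbf a,\hat{\mathbf w}\rangle<0\quad\text{for all }\mathbf a\in A_\omega\text{ with }\langle\mathbf a,\mathbf w^\circ\rangle\le-\kappa. \tag{5}$$

*It accesses the problem only through values of $Z$ with additive error $\tau$. Its running time and $1/\tau$ are polynomial in $d$, $1/\varepsilon$ and $\log(1/\kappa)$.*

The algorithm adapts the method of Lee and Valiant (2016), to whom the logarithmic potential and the two nested Gaussians are due. It uses the shallow cut ellipsoid method (Grötschel et al., 1988, Section 3.3) in the following form. For a unit vector $\mathbf n$, the part of the unit ball with $\langle\mathbf n,\mathbf u\rangle\le1/(4d)$ is contained in a computable ellipsoid. This ellipsoid lies in the ball of radius $3$, and its volume is at most $\exp(-\Omega(1/d))$ times that of the unit ball. Polynomially many bits of precision suffice.

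Let $\eta=\varepsilon/100$. For a positive integer $B$, let $T=O(d^2B)$ be a number of cuts that reduces the volume of the unit ball below that of a ball of radius $2^{-2B}$. Put

$$\lambda_0=2^{-B}4^{-T},\qquad\lambda_1=2^B,\qquad J=\ln(\lambda_1/\lambda_0),$$

$$V=\lceil1+2dJ\rceil,\qquad\sigma_1=\frac{\eta}{4d^2V},\qquad\sigma_2=\frac{\eta\sigma_1}V.$$

Choose the least $B$ with $2^{-B}<\sigma_1\kappa/2$. Since $1/\sigma_1=O(d^5B/\eta)$, we have $B=O(\log(d/(\varepsilon\kappa)))$.

For an ellipsoid $\{\mathbf c+M\mathbf u:\|\mathbf u\|\le1\}$, write $\mathbf w(\mathbf u)=\mathbf c+M\mathbf u$ and define

$$\phi(\mathbf u)=\int_{\lambda_0}^{\lambda_1}\bigl(1-Z(\lambda\mathbf w(\mathbf u))\bigr)\frac{d\lambda}\lambda,\qquad\rho(\mathbf u)=Z(\lambda_0\mathbf w(\mathbf u))-Z(\lambda_1\mathbf w(\mathbf u)).$$

Up to an additive constant, $\phi$ behaves like the mean of a truncated logarithm of the loss. The function $\rho$ measures how often the loss is not negligible. With a standard Gaussian vector $\mathbf g$, let

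$$\Gamma(\mathbf v)=\sigma_2^{-1}\,\mathbb E\bigl[\mathbf g\,\phi(\mathbf v+\sigma_2\mathbf g)\bigr],$$

$$H(\mathbf v)=\mathbb E\bigl[\rho(\mathbf v+\sigma_2\mathbf g)-(\|\mathbf g\|^2-d)\,\phi(\mathbf v+\sigma_2\mathbf g)\bigr].$$

**Algorithm 1** Cutting planes from values of $Z$

1. Start with the unit ball.
2. Draw $\lceil(V/\eta)\ln(T/\eta)\rceil$ points $\mathbf v$ from $\mathcal N(\mathbf0,\sigma_1^2I)$. Discard those with $\|\mathbf v\|>1/(4d)$. For the others, estimate $H(\mathbf v)$ within $\eta$.
3. If no estimate reaches $6\eta$, return the center $\mathbf c$.
4. Otherwise take a point $\mathbf v$ whose estimate does, and compute $\hat\Gamma$ with $\|\hat\Gamma-\Gamma(\mathbf v)\|\le\eta$. Update the ellipsoid with the cut $\langle\hat\Gamma,\mathbf u\rangle\le\|\hat\Gamma\|/(4d)$.
5. If $T$ cuts have been made, return $\mathbf c$. Otherwise go to Step 2.

Lemma 3 is proved in Appendix A.

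## 5. Learning from Incomplete Annotations

### 5.1 Max-Sum Classifier with a Trivial Equivalent

**Problem 1** *(Learning from incomplete annotations). Pairs $(\mathbf x,\mathbf y)$ follow an unknown distribution such that $\mathbf y\in\operatorname{Opt}(\mathbf x;\mathbf w^*)$ almost surely, for an unknown $\mathbf w^*\in\mathbb R^d$. From independent examples $(\mathbf x,\tilde{\mathbf y})$, find $\hat{\mathbf w}$ with small risk*

$$R(\hat{\mathbf w})=\Pr_{\mathbf x}\bigl[\operatorname{Opt}(\mathbf x;\hat{\mathbf w})\not\subseteq\operatorname{Opt}(\mathbf x;\mathbf w^*)\bigr].$$

When the optimal labelings under $\mathbf w^*$ are unique, the risk bounds the probability that even one predicted label is wrong.

**Theorem 1** *Suppose that the max-sum problem given by $\mathbf x$ and $\mathbf w^*$ has a trivial equivalent almost surely. For $\varepsilon\in(0,1/2)$, a randomized algorithm solves Problem 1 with $\mathbb ER(\hat{\mathbf w})\le\varepsilon$, using time and a number of examples bounded by*

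$$(NdL/\varepsilon)^{(2/p)^{O(1)}}.$$

*If the problem has a strictly trivial equivalent almost surely, then prediction is also polynomial: with probability at least $1-\varepsilon$ over training and a new example, $\boldsymbol\beta^{\mathbf y}$ is the unique solution of (2) at $\hat{\mathbf w}$.*

**Proof** We identify an input with its features, so that $\omega=(\mathbf x,\mathbf y)$ has finitely many values. We keep only those of positive probability. For a vertex $\boldsymbol\beta$ of $\Lambda$ put

$$\mathbf a_{\omega,\boldsymbol\beta}=\sum_e(\beta_e-\beta^{\mathbf y}_e)\Psi_e(\mathbf x).$$

Tightness of the relaxation gives $\langle\mathbf a_{\omega,\boldsymbol\beta},\mathbf w^*\rangle\le0$.

*Bounded parameters.* The constraints of $\Lambda$ have coefficients in $\{0,\pm1\}$. By Cramer's rule, each vertex has a common denominator $D_{\boldsymbol\beta}\le N!$. Thus $D_{\boldsymbol\beta}\mathbf a_{\omega,\boldsymbol\beta}$ is an integer vector with entries at most $W=N!\,N2^L$ in absolute value.

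Require $\langle D_{\boldsymbol\beta}\mathbf a_{\omega,\boldsymbol\beta},\mathbf w\rangle$ to be $0$ whenever it is $0$ at $\mathbf w^*$, and at most $-1$ otherwise. A multiple of $\mathbf w^*$ satisfies this finite system. By Cramer's rule applied to a minimal face, the system has a solution $\mathbf w'$ of norm at most $W'=d\cdot d!\,W^d$.

Let $K=Nd2^L$ and let $A_\omega$ consist of the vectors $\mathbf a_{\omega,\boldsymbol\beta}/K$. Put $\mathbf w^\circ=\mathbf w'/(2W')$ and $\kappa=1/(2W'KN!)$. The assumptions of Lemma 3 hold, and $\log(1/\kappa)$ is polynomial in $N,d,L$.

*Meaning of (5).* Condition (5) says that every vertex which is not optimal at $\mathbf w^*$ is strictly worse than $\boldsymbol\beta^{\mathbf y}$ at $\hat{\mathbf w}$. Labelings are vertices, so $\operatorname{Opt}(\mathbf x;\hat{\mathbf w})\subseteq\operatorname{Opt}(\mathbf x;\mathbf w^*)$. In the strictly trivial case the condition applies to every vertex other than $\boldsymbol\beta^{\mathbf y}$, which gives the last assertion of the theorem.

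*Estimating $Z$.* We have

$$\ell_\omega(\mathbf w)=U(\mathbf x;\mathbf w/K)-F(\mathbf x,\mathbf y;\mathbf w/K).$$

Draw a fresh example $(\mathbf x,\tilde{\mathbf y})$ and compute the slacks at $\mathbf w/K$. Put each node or edge $e$ into a list $\mathcal F$ independently with probability $1-\exp(-s_e)$. This is possible because the slacks are nonnegative. By (3),

$$\Pr_{\mathcal F}[\mathbf y\text{ avoids }\mathcal F]=\prod_{e\text{ occurs in }\mathbf y}\exp(-s_e)=\exp(-\ell_\omega(\mathbf w)). \tag{6}$$

The list is independent of the choice of shown labels. Lemma 2, with $r=2$ and accuracy $\tau/16$, therefore gives a random number bounded by $(16/\tau)^C$ whose mean is within $\tau/16$ of $Z(\mathbf w)$. By Hoeffding's inequality, an average over $(16/\tau)^{O(C)}\log(2/\delta)$ examples is within $\tau$ of $Z(\mathbf w)$ with probability $1-\delta$.

Run Algorithm 1 with $\varepsilon/2$. Choose $\delta$ so that all of its polynomially many evaluations are accurate with probability $1-\varepsilon/2$. Since $1/\tau$ is polynomial in $NdL/\varepsilon$ and $C=5p^{-66}$, the theorem follows. ■

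The same proof applies if labels are shown independently with different known probabilities, all at least $p$. One first discards shown labels at random to equalize the rates.

### 5.2 Tighter Relaxations and Other Output Structures

The proof uses little about the particular polytope. Replace the nodes and edges by any $N$ patterns with scopes of size at most $r$. A *local relaxation* is a polytope $\Lambda$, contained in $[0,1]^N$, that is defined by constraints of three kinds:

1. the inequalities $\boldsymbol\beta\ge\mathbf0$;
2. listed equations with coefficients in $\{0,\pm1\}$ and integer right-hand sides;
3. *covering inequalities* $\sum_{e\in S}\beta_e\ge1$, of which there may be exponentially many, provided that a violated one can be found in polynomial time.

The classifier maximizes (1) over the labelings with $\boldsymbol\beta^{\mathbf y}\in\Lambda$.

**Theorem 2** *Let $\Lambda$ be a local relaxation, and suppose that $\boldsymbol\beta^{\mathbf y}$ solves (2) at $\mathbf w^*$ almost surely. Then Problem 1 can be solved with $\mathbb ER(\hat{\mathbf w})\le\varepsilon$ in time polynomial in $N,d,L,1/\varepsilon$ and the size of the description of $\Lambda$. The degree of the polynomial is $(2/p)^{O(r)}$.*

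**Proof** Only (6) needs a new argument. By LP duality there are multipliers $s_e,s_S\ge0$ such that every admissible labeling satisfies

$$U-F(\mathbf y)=\sum_{e\text{ occurs in }\mathbf y}s_e+\sum_Ss_S\bigl(m_S(\mathbf y)-1\bigr),$$

where $m_S(\mathbf y)\ge1$ counts the patterns of $S$ occurring in $\mathbf y$. A separation algorithm allows one to compute such multipliers, with polynomial support, in polynomial time (Grötschel et al., 1988, Section 6.5).

The first sum is treated as before. For each $S$ in the support, order its patterns and mark each of them independently with probability $1-\exp(-s_S)$. Forbid the union of every marked pattern with every earlier pattern of $S$ that is compatible with it. These unions have scopes of size at most $2r$.

A labeling avoids the unions exactly when all patterns of $S$ occurring in it, except possibly the first, are unmarked. This has probability $\exp(-s_S(m_S(\mathbf y)-1))$. The choices for different sets are independent, so the probability of avoiding the whole list is again $\exp(-\ell_\omega(\mathbf w))$. ■

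Theorem 2 applies whenever a fixed level of the hierarchy of Sherali and Adams (1990) is tight. In the following two examples, tightness holds for all parameters.

- *Dependency trees.* The label of a word is its parent, which is another word or the root. The covering inequalities require every nonempty set of words to contain a word with a parent outside the set. The polytope is integral (Edmonds, 1967).
- *Perfect matchings.* The label of a vertex is its partner. The equations make partnership symmetric, and the covering inequalities are those for odd sets. The polytope is integral (Edmonds, 1965).

Both families of inequalities are separated by standard minimum cut computations.

## 6. Limits of Learning from Incomplete Annotations

### 6.1 Statistical Queries

A *statistical query* (Kearns, 1998) is a function $f(\mathbf x,\tilde{\mathbf y})\in[0,1]$. It is answered by any number within a *tolerance* of $\mathbb Ef$. Computation inside and between queries is unlimited, so max-sum problems can be solved at no cost. The algorithm of Theorem 1 fits this model, as do methods that use the data only through approximate averages of losses and gradients. Our lower bounds say nothing about methods outside the model, such as Gaussian elimination or lattice reduction on individual examples.

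Consider a family of instances of Problem 1 with common feature maps and unique optimal labelings. Call it *$k$-hard* if every algorithm making at most $2^{k/4}$ queries of tolerance $2^{-k/4}$ has expected error at least $1/2$, for some instance and some valid answers. The algorithm may output any predictor.

Both of our families are modeled on the samples of Regev (2005). They are indexed by $\mathbf s\in\{0,\dots,Q-1\}^k$. An input is a pair $\mathbf x=(\mathbf a,b)$, where $\mathbf a$ is uniform in $\{0,1\}^k$ and $b$ is an integer. Given $\mathbf a$, the law of $(b,\mathbf y)$ depends only on $v=\langle\mathbf a,\mathbf s\rangle$. Distances between laws are in total variation. The following is a second moment argument in the manner of Blum et al. (1994).

**Lemma 4** *For large $k$, such a family is $k$-hard if the following conditions hold.*

1. *There is a law $\nu$ with this property: whenever $a_i=1$, the other coordinates of $\mathbf s$ are fixed and $s_i$ is uniform, the law of $(b,\tilde{\mathbf y})$ given $\mathbf a$ is within $\gamma=3k2^{-k}$ of $\nu$.*
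2. *For uniform $\mathbf s$, every fixed predictor is correct with probability at most $1/4$.*

**Proof** Fix a query $f$ and let $\mathbf s$ be uniform. Let $X_{\mathbf a}(\mathbf s)$ be the mean of $f$ given $\mathbf a$ and $\mathbf s$, minus the mean of $f(\mathbf a,\cdot)$ under $\nu$.

If $\mathbf a\ne\mathbf a'$, we may assume that $a_i=1$ and $a'_i=0$ for some $i$. Then $X_{\mathbf a'}$ does not depend on $s_i$, and averaging over $s_i$ first gives $|\mathbb EX_{\mathbf a}X_{\mathbf a'}|\le\gamma$. Hence

$$\mathbb E_{\mathbf s}\bigl(\mathbb E_{\mathbf a}X_{\mathbf a}\bigr)^2\le2^{-k}+\gamma.$$

Answer each query by its mean under uniform $\mathbf a$ and $\nu$ whenever that answer is valid. For fixed coins of the algorithm, these answers determine a sequence of queries and a predictor, independently of $\mathbf s$. By Markov's inequality, some answer in the sequence is invalid with probability at most $2^{3k/4}(2^{-k}+\gamma)\le1/4$. The average probability of a correct prediction is thus at most $1/2$. ■

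### 6.2 General Max-Sum Classifier

With complete annotations, every max-sum classifier can be learned by polynomially many queries of inverse polynomial tolerance. To see this, replace $\Lambda$ in the proof of Theorem 1 by the convex hull of the labelings and query $Z$ directly. A few missing labels destroy this property.

**Theorem 3** *Let $k$ be large and $(1-p)n\ge k^2$. There is a $k$-hard family with $n$ objects, two labels and $d,L\le\operatorname{poly}(n)$. Its pair qualities do not depend on the input, and its optimal labelings can be computed from $\mathbf x$ and $\mathbf w^*$ in polynomial time.*

For fixed $p<1$ the lower bound is $2^{\Omega(\sqrt n)}$. It is superpolynomial as soon as the expected number of missing labels is $\omega(\log^2n)$.

**Proof** Split the objects $1,\dots,n$ into rows $0,\dots,k-1$, each of size at least $\lfloor n/k\rfloor$. Let $j(t)$ be the row of $t$. Take an integer $Q$ between $2^{n+k}$ and $2^{n+k+1}$, and define

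$$S(\mathbf z)=\sum_t2^{j(t)}z_t,\qquad u(\mathbf z)=QS(\mathbf z)+\sum_t2^{t-1}z_t.$$

Draw $\mathbf y$ uniformly from $\{0,1\}^n$ and put $b=v-u(\mathbf y)$. The quality

$$F(\mathbf z)=2(\langle\mathbf a,\mathbf s\rangle-b)\,u(\mathbf z)-u(\mathbf z)^2$$

has the form (1) with $\mathbf w^*=(\mathbf s,1)$. It is maximized exactly when $u(\mathbf z)=u(\mathbf y)$. The binary digits of $u(\mathbf z)\bmod Q$ are the labels of $\mathbf z$, so the maximizer is unique and easy to compute.

To check the first condition of Lemma 4, write $v=v_0+s_i$, where $0\le v_0\le kQ$. Replace $b$ by $v-QS(\mathbf y)$. Given $\mathbf y$, this shifts a uniform variable on $Q$ consecutive integers by less than $2^n$. The joint law with $\mathbf y$ and $\tilde{\mathbf y}$ changes by at most $2^{-k}$.

The probability that some row is shown completely is at most $k\exp(-(k-1))\le k2^{-k}$. Otherwise, pick one missing label in each row and condition on all other labels. Then $s_i-QS(\mathbf y)$ is uniform on $Q2^k$ consecutive integers, so removing the shift $v_0$ costs at most $k2^{-k}$. The condition therefore holds with $\nu$ the law of $(s_i-QS(\mathbf y),\tilde{\mathbf y})$.

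For the second condition, exclude $\mathbf a=\mathbf0$ and make the same replacement of $b$. The input then depends on $\mathbf y$ only through $S(\mathbf y)$, which has at most $n2^k$ values. A fixed predictor is correct with probability at most $2\cdot2^{-k}+n2^{k-n}\le1/4$. ■

### 6.3 Supermodular Max-Sum Classifier

The exponent in Theorem 1 is polynomial in $1/p$. In the statistical query model, an exponential dependence on some power of $1/p$ is unavoidable.

**Theorem 4** *Let $k$ be large, let $p\le1/(2400k^3)$, and let $n\ge1400k^5$ be even. There is a $k$-hard family with $n$ objects, two labels, $d,L\le\operatorname{poly}(n)$ and input-dependent pair qualities, in which the problem given by $\mathbf x$ and $\mathbf w^*$ is always supermodular.*

The proof is in Appendix B. Thus any constant fraction of the labels suffices for polynomial time, while a fraction $o(1/\log^3n)$ does not suffice for statistical query algorithms.

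## 7. Conclusions

We have shown that complete annotations are unnecessary for learning max-sum classifiers with a trivial equivalent. If the labels are correct and are shown independently at a known constant rate, learning takes polynomial time on every neighborhood structure, with no margin assumption.

The reason lies in the equivalent problem of least height. It expresses the loss of an unseen labeling as a sum of nonnegative local terms, and the exponential of minus such a sum can be estimated from an incomplete annotation. Theorem 3 shows that exact inference is no substitute for this structure in the statistical query model.

We have not determined the correct power of $1/p$ in the exponent. Nor do our results decide whether the degree of the polynomial in the problem size must grow as $p$ decreases. Unknown annotation rates that depend on the input, and training data containing wrong labels, are outside their scope.

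## Appendix A.

**Proof of Lemma 3** We first consider the estimates in Steps 2 and 4. Sample $\mathbf g$, and sample $\ln\lambda$ uniformly from its range. This expresses $H(\mathbf v)$ and $\Gamma(\mathbf v)$ as means of variables with polynomially bounded variance, formed from values of $Z$. An error $\tau$ in those values causes a bias of at most $\tau(2+2dJ)$ in $H$ and $\tau J\sqrt d/\sigma_2$ in $\Gamma$. Since $Z$ is $1$-Lipschitz, its arguments can be rounded to polynomially many bits. Hence, in polynomial time and with polynomial $1/\tau$, all estimates are accurate with probability at least $1-\eta$. We assume that they are.

*The cuts are valid.* Let $\mathcal K$ be the ball of radius $2^{-2B}$ around $\mathbf w^\circ$. It lies in the unit ball, and $\ell_\omega\le2^{-2B}$ on it. Suppose that it lies in the current ellipsoid, and let $\mathbf w(\mathbf v^*)\in\mathcal K$ with $\|\mathbf v^*\|\le1$.

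Since $\ell_\omega$ is positively homogeneous, $\phi(\mathbf u)=\mathbb E\,\psi(\ell_\omega(\mathbf w(\mathbf u)))$, where

$$\psi(\ell)=\int_{\lambda_0}^{\lambda_1}\bigl(1-\exp(-\lambda\ell)\bigr)\frac{d\lambda}\lambda.$$

For $\ell\ge0$ this function satisfies

$$0\le\psi\le J,\qquad0\le\psi'\le2^B,\qquad\ell\psi'(\ell)=\exp(-\lambda_0\ell)-\exp(-\lambda_1\ell).$$

By convexity, the derivative of $\ell_\omega(\mathbf w(\mathbf u))$ in the direction $\mathbf u-\mathbf v^*$ is at least $\ell_\omega(\mathbf w(\mathbf u))-2^{-2B}$. Therefore, for almost all $\mathbf u$,

$$\langle\nabla\phi(\mathbf u),\mathbf u-\mathbf v^*\rangle\ge\rho(\mathbf u)-2^{-B}. \tag{7}$$

The function $\phi$ is bounded and Lipschitz. Gaussian integration by parts gives $\Gamma(\mathbf v)=\mathbb E\nabla\phi(\mathbf v+\sigma_2\mathbf g)$ and, for every $\sigma>0$,

$$\mathbb E\langle\nabla\phi(\mathbf v+\sigma\mathbf g),\sigma\mathbf g\rangle=\mathbb E\bigl[(\|\mathbf g\|^2-d)\phi(\mathbf v+\sigma\mathbf g)\bigr]\in[-2dJ,2dJ]. \tag{8}$$

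In particular $|H|\le V$. Averaging (7) over $\mathbf u=\mathbf v+\sigma_2\mathbf g$ yields

$$\langle\Gamma(\mathbf v),\mathbf v-\mathbf v^*\rangle\ge H(\mathbf v)-2^{-B}.$$

In Step 4 we have $H(\mathbf v)\ge5\eta$, $2^{-B}\le\eta$ and $\|\mathbf v-\mathbf v^*\|\le2$. Thus $\langle\hat\Gamma,\mathbf v-\mathbf v^*\rangle>0$. It follows that $\hat\Gamma\ne\mathbf0$ and $\langle\hat\Gamma,\mathbf v^*\rangle<\|\hat\Gamma\|/(4d)$.

Every cut therefore preserves $\mathcal K$. By the choice of $T$, the algorithm stops in Step 3. A cut enlarges the radius of an enclosing ball about the origin at most fourfold, so $\|\mathbf c\|,\|M\|\le4^T$ throughout.

*At the stop, the loss is usually negligible.* Let $\mathbf v\sim\mathcal N(\mathbf0,\sigma_1^2I)$ and $\mathbf u=\mathbf v+\sigma_2\mathbf g$. We have $\mathbb E[\sigma_2\mathbf g\mid\mathbf u]=\sigma_2^2\mathbf u/(\sigma_1^2+\sigma_2^2)$. Using (8) twice,

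$$\mathbb EH(\mathbf v)=\mathbb E\rho(\mathbf u)-\frac{\sigma_2^2}{\sigma_1^2+\sigma_2^2}\,\mathbb E\langle\nabla\phi(\mathbf u),\mathbf u\rangle\ge\mathbb E\rho(\mathbf u)-\eta.$$

A point is discarded with probability at most $16d^3\sigma_1^2\le\eta/V$. So if $\mathbb E\rho(\mathbf u)\ge10\eta$, the retained points contribute at least $8\eta$ to $\mathbb EH$. A draw is then retained and has $H\ge7\eta$ with probability at least $\eta/V$. Step 2 misses all such points with probability at most $\eta/T$. Except with probability $\eta$, the final ellipsoid consequently has $\mathbb E\rho(\mathbf u)<10\eta$.

Write $\ell=\ell_\omega(\mathbf w(\mathbf u))$. Since $\mathbb E\|\mathbf u\|\le1$, we have $\lambda_0\mathbb E\ell\le2\cdot2^{-B}\le2\eta$. Hence

$$\mathbb E\bigl[1-\exp(-\lambda_1\ell)\bigr]\le\mathbb E\rho(\mathbf u)+\lambda_0\mathbb E\ell\le12\eta,$$

which implies $\Pr[\ell>2^{-B}]\le24\eta$.

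*The center satisfies (5).* By Markov's inequality, with probability at least $1-96\eta$ over $\omega$, the closed convex set

$$C_\omega=\{\mathbf u:\ell_\omega(\mathbf w(\mathbf u))\le2^{-B}\}$$

contains $\mathbf u$ with probability at least $3/4$. It then contains the ball of radius $\sigma_1/2$ about the origin. Otherwise it would lie in a halfspace $\langle\mathbf n,\mathbf u\rangle\le\sigma_1/2$ with $\|\mathbf n\|=1$, whose probability is below $0.7$.

Write $\mathbf w^\circ=\mathbf w(\mathbf v^\circ)$ and put $\mathbf w^-=\mathbf w(-\sigma_1\mathbf v^\circ/2)$. Then $\ell_\omega(\mathbf w^-)\le2^{-B}$, and

$$(1+\sigma_1/2)\,\mathbf c=\mathbf w^-+(\sigma_1/2)\,\mathbf w^\circ.$$

For every $\mathbf a$ considered in (5), we obtain $(1+\sigma_1/2)\langle\mathbf a,\mathbf c\rangle\le2^{-B}-\sigma_1\kappa/2<0$. The total probability of failure is at most $98\eta<\varepsilon$. ■

## Appendix B.

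Here we prove Theorem 4. Group the objects into $m=n/2$ ordered *items* of two objects each. A string $\mathbf y\in\{0,1\}^m$ stands for the labeling that gives item $i$ the labels $(y_i,1-y_i)$. Its incomplete annotation reveals $y_i$ with probability at most $2p$.

Let $K=300k^3$. Arrange the first $m_0=(2k+1)kK$ items into $2k+1$ consecutive groups. Each group consists of $k$ blocks of $K$ items, one block of each *type* $0,\dots,k-1$. At least $k$ items remain, and we give them type $0$. The type of a nonzero string is the type of the item holding its first $1$.

The first lemma shows that an incomplete annotation can conceal the type. Its proof combines the doubling argument of Beigel (1994) with duality, as used by Bogdanov et al. (2016).

**Lemma 5** *There are distributions $D_0,\dots,D_{k-1}$ on $\{0,1\}^{m_0}$, with $D_c$ supported on strings of type $c$, whose incomplete annotations are all within $2^{-k}$ of one law.*

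**Proof** Minimize, over such distributions, the sum of the $\ell_1$ distances between the $k$ annotation laws and their average. Suppose that the minimum $\Delta$ exceeds $2^{-k}$.

By the minimax theorem there are functions $f_c$ of the annotation, with values in $[-1,1]$ and average $\bar f$, such that the numbers

$$\mu_c=\min_{\mathbf y\text{ of type }c}\mathbb E[f_c-\bar f\mid\mathbf y]$$

sum to $\Delta$. Put $\pi_c(\mathbf y)=\mathbb E[f_c-\bar f-\mu_c+\Delta/k\mid\mathbf y]$. The function under this expectation is bounded by $6$. Moreover, $\sum_c\pi_c=0$, and $\pi_c\ge\Delta/k$ on strings of type $c$. Let $\Phi(\mathbf y)=\max_c\pi_c(\mathbf y)$.

Suppose that $\mathbf y$ vanishes on some group and on all earlier groups, and that $\Phi(\mathbf y)\ge2^{-k}/k$. We claim that a change inside this group can double $\Phi$.

Some $c$ has $\pi_c(\mathbf y)=-A$ with $A\ge\Phi(\mathbf y)/k$. Consider the block of type $c$ in the group. If the claim fails, every nonzero filling of this block gives $0\le\pi_c\le2kA$. Let $h(\lambda)$ be the mean of $\pi_c$ when each item of the block is set to $1$ independently with probability $\lambda/K$. This is a polynomial with

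$$h(0)=-A,\qquad h(1)\ge-A\exp(-1),\qquad|h|\le2kA\ \text{ on }[0,K].$$

For complex $\lambda$, the annotation of one item of the block is described by a complex measure whose weights have absolute values summing to at most $1+4p|\lambda|/K$. Hence $|h(\lambda)|\le6\exp(4p|\lambda|)<10$ for $|\lambda|\le K$. By Cauchy's estimates, the Taylor polynomial $h_0$ of degree $3k$ differs from $h$ on $[0,K/2]$ by at most $10\cdot2^{-3k}\le A/10$.

Markov's polynomial inequality bounds the derivative of a polynomial of degree $D$ on an interval of length $l$ by $2D^2/l$ times its largest absolute value there. Thus, on $[0,K/2]$,

$$|h_0'|\le\frac{36k^2}K\cdot3kA=0.36A.$$

But $h_0(1)-h_0(0)\ge(1-\exp(-1)-0.1)A>0.5A$. This contradiction proves the claim.

Start from a string with a single $1$ in the last group, and apply the claim to the other $2k$ groups from right to left. We obtain $\Phi\ge2^k/k>6$, which is impossible. ■

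The second lemma encodes a string in a single number that is close to its type. Let $c_i$ be the type of item $i$, and put

$$\delta=\frac{2^{-k}}{3m+1},\qquad M=\frac{4k^2}{\delta^2},\qquad Q=\frac{M^m}{\delta^2},\qquad t_i=c_i+3i\delta,$$

$$P_i(u)=M^{-i}\bigl(\delta^2-(u/Q-t_i)^2\bigr).$$

The numbers $M$, $Q$ and $Q\delta$ are integers.

**Lemma 6** *For each nonzero $\mathbf y\in\{0,1\}^m$ of type $c$ there is an integer $u(\mathbf y)\in[Qc,Qc+2^{-k}Q]$ such that, at $u=u(\mathbf y)$ and for every $j$, the number*

$$E_j=P_j(u)+\sum_{l<j}y_lP_l(u)$$

*is positive if $y_j=1$ and negative if $y_j=0$.*

**Proof** Let $i$ be the position of the first $1$, and restrict $u/Q$ to $[t_i,t_i+\delta]$. For $j\ne i$ we have $2\delta\le|u/Q-t_j|\le k$, and so

$$-k^2M^{-j}\le P_j\le-3\delta^2M^{-j}.$$

In particular, $\sum_{l>j}|P_l|\le\delta^2M^{-j}/2$ for $j\ge i$.

The sum $S=\sum_ly_lP_l$ is positive at the left end of the interval and nonpositive at the right end. It is $1$-Lipschitz in $u/Q$. Hence some integer $u$ in this range gives $0<S\le1/Q=\delta^2M^{-m}$.

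If $j<i$, then $E_j=P_j<0$. If $y_j=1$, then $E_j=S-\sum_{l>j}y_lP_l>0$. If $j>i$ and $y_j=0$, then

$$E_j=P_j+S-\sum_{l>j}y_lP_l\le\delta^2M^{-j}\bigl(-3+1+\tfrac12\bigr)<0.\qquad■$$

**Proof of Theorem 4** Given $v=\langle\mathbf a,\mathbf s\rangle$, let $c=\lfloor v/Q\rfloor$. Draw the first $m_0$ bits of $\mathbf y$ from $D_c$ and the remaining bits uniformly. Put $b=v-u(\mathbf y)$.

*The classifier.* Multiply all $P_i$ by $M^mQ^2$, which makes their coefficients integers, and evaluate them at $u=\langle\mathbf a,\mathbf s\rangle-b$. They are linear in $\mathbf w^*=(\mathbf s,1)\otimes(\mathbf s,1)$, with integer coefficients determined by the input. The number $\Pi=k^2M^mQ^2$ bounds their absolute values for $0\le u\le kQ$.

Denote the two labels of item $j$ by $z_j^+$ and $z_j^-$, and define

$$E_j^\pm=\pm P_j+\sum_{l<j}\bigl[(\Pi\pm P_l)z_l^++\Pi z_l^--\Pi\bigr],$$

$$F(\mathbf z)=\sum_j(20m\Pi)^{m-j}\bigl(z_j^+E_j^++z_j^-E_j^-\bigr).$$

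All products of two labels have nonnegative coefficients, so the problem is supermodular. Its features have $\operatorname{poly}(n)$ bits.

Let $j$ be the first item at which $\mathbf z$ differs from the labeling represented by $\mathbf y$. Then $E_j^\pm=\pm E_j$, which is a nonzero integer. By Lemma 6, the $j$th bracket in $F$ is smaller for $\mathbf z$ by at least $1$. Earlier brackets agree. Each later bracket changes by at most $12m\Pi$, which its smaller weight makes insufficient, even in total, to compensate. Hence $\mathbf y$ represents the unique optimum.

*Hardness.* In the first condition of Lemma 4, $v$ is uniform on $Q$ consecutive integers. Thus $v\bmod Q$ is uniform, and $c$ is constant on each of at most two subintervals. On each subinterval, $\mathbf y$ is independent of $v$, and $b$ differs from $v\bmod Q$ by a shift of at most $2^{-k}Q$ that depends only on $\mathbf y$. Replacing $b$ by $v\bmod Q$ therefore changes the joint law with $\mathbf y$ by at most $2\cdot2^{-k}$.

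After this replacement, Lemma 5 shows that the annotation given $b$ is within $2^{-k}$ of a fixed law. This proves the first condition. The last $k$ bits of $\mathbf y$ are also uniform and independent of the input after the replacement. Allowing for the case $\mathbf a=\mathbf0$, a fixed predictor is correct with probability at most $4\cdot2^{-k}$. This proves the second condition, and Lemma 4 completes the proof. ■
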